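\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\allowdisplaybreaks

\newtheorem{definit}{Definition}[section]
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{rmq}{Remark}
\DeclareMathOperator*{\argmin}{Argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\DC}{\mathcal{DC}}
\newcommand{\Cp}{\mathcal{C}}

\title{Degrees of freedom and choice of the distance for projections on the
Dantzig constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the regression model $Y\sim\mathcal{N}(X\beta^{*},\sigma^{2}I_{n})$, Alquier
and Hebiri proposed to estimate $\beta^*$ by minimizing an arbitrary semi-norm
over $\DC(s)=\{\beta:\|X'(Y-X\beta)\|_{\infty}\leq s\}$. We ask how much such an
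estimator overfits, and whether the data can tell which semi-norm to use. The
fitted vector need not be weakly differentiable, so Stein's formula is not
available. We prove that, given the residual and the direction of the fit, the
length of the fit has an explicit distribution, which is the same for all
semi-norms. It follows that the degrees of freedom always equal the expected
rank of the active constraints. We then show that the corresponding Mallows
criterion selects among $M$ semi-norms at a price of order
$\sigma^{2}\log(p)\log(M)$, with no assumption on the design, the semi-norms or
$\beta^{*}$. This product of logarithms is the exact worst-case price of the
criterion. The radius $s$ can be tuned on an explicit grid, whereas minimizing
the criterion over all radii fails for some norms.
\end{abstract}

\section{Introduction}

Many estimators for high dimensional regression look for the simplest parameter
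whose residual cannot be told from noise. They differ in what they call simple,
and the right notion depends on the unknown parameter. It is then desirable to
compare several of them on the data at hand.

We work in the model
\begin{equation}\label{model}
Y=\mu+\xi,\qquad \mu=X\beta^{*},\qquad \xi\sim\mathcal{N}(0,\sigma^{2}I_{n}),
\end{equation}
where $\sigma$ is known and $X$ is a fixed $n\times p$ matrix whose columns
$X_1,\dots,X_p$ have Euclidean norm $1$. Nothing else is assumed on $n$, $p$,
$X$ or $\beta^*$. For a semi-norm $\|\cdot\|$ on $\R^p$, Alquier and Hebiri
\cite{AH} introduced
\begin{equation}\label{est}
\hat{\beta}^{\|\cdot\|}_{s}\in\argmin_{\beta\in\DC(s)}\|\beta\|,\qquad
\DC(s)=\{\beta\in\R^{p}:\|X'(Y-X\beta)\|_{\infty}\leq s\}.
\end{equation}
The choices $\|\beta\|_1$, $\|X\beta\|_2$ and $\|X'X\beta\|_2$ lead to the
Dantzig Selector \cite{CT}, the LASSO \cite{Tib,OPT} and the Correlation
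Selector \cite{Alq}. In \cite{AH}, further semi-norms are designed for the case
where $F\beta^*$ is sparse, $F$ being a function of $X'X$. There $F$ is known,
and in the experiments $s$ is set by an oracle.

Our question is whether the distance in \eqref{est} can be chosen from $Y$. We
split it into three goals.\\

\noindent{\bf Goal 1} - {\it Degrees of freedom:} The amount of overfitting is
measured by $\sigma^{-2}\E(\xi'X\hat\beta)$. Stein's formula \cite{Stein}
expresses it as an expected divergence when the fit is weakly differentiable.
This has been used for the LASSO \cite{ZHT,TT}, for Euclidean projections on
polyhedra and their linear perturbations \cite{CLS}, and for smooth losses with
partly smooth penalties \cite{Vaiter}. A non-Euclidean projection can be much
less regular: even for $X=I_n$, the fit in \eqref{est} can be nowhere
differentiable on an open set. We show that a single formula nevertheless covers
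all semi-norms.\\

\noindent{\bf Goal 2} - {\it Inference on the loss:} To compare estimators on
one sample, an identity between expectations is not enough. For fits with a
square integrable gradient, Bellec and Zhang \cite{BZ} computed the mean squared
error of Stein's risk estimate. For the LASSO, exact distributions can be
derived from the optimality conditions \cite{Zhou,Lee}. We obtain, for every
semi-norm, an exact conditional distribution and an exact exponential
identity.\\

\noindent{\bf Goal 3} - {\it Choice of the estimator:} Among $M$ linear
smoothers of bounded operator norm, Mallows' criterion \cite{Mallows} satisfies
oracle inequalities with a remainder of order $\sigma^2\log M$, see \cite{CAD}.
For nonlinear estimators, the most general result we know of is in \cite{BZ}.
It requires Lipschitz fits and rests on a variance bound, so its remainder grows
like a power of $M$. For the estimators \eqref{est} we need no regularity, and
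the remainder is of order $\sigma^2\log(p)\log(M)$. We also prove that this
order is attained.\\

Section \ref{geometric} describes the structure shared by all projections on
$\DC(s)$. Section \ref{results} states the results and applies them to the
inverse problem of \cite{AH}. The proofs are gathered in Section \ref{proofs}.

\section{Geometry of the active constraints}\label{geometric}

\begin{definit}
Among the solutions of \eqref{est} we take one that minimizes $\|X\beta\|_2$.
This determines the fit $\hat\mu=X\hat\beta^{\|\cdot\|}_s$ uniquely. The
residual, the loss and the active rank are
$$R=Y-\hat\mu,\qquad L=\|\hat\mu-\mu\|_2^2,\qquad
D=\dim{\rm span}\{X_j:|X_j'R|=s\}.$$
We write $\hat\mu_s(y)$, $R_s(y)$, $D_s(y)$ and $L_s$ when the radius or the
observation matters. We allow $s=0$ (least squares, $D={\rm rank}\,X$) and
$s=\infty$ ($\hat\mu=0$, $D=0$).
\end{definit}

The set $\DC(s)$ depends only on the projection of $Y$ on the range of $X$. The
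other component of $Y$ is independent of this projection and passes unchanged
into $R$. So in this section and in the proofs we replace $\R^n$ by the range of
$X$, that is, we assume ${\rm rank}\,X=n$. The statements of Section
\ref{results} hold for any rank.

The set $K=\{r\in\R^n:\|X'r\|_\infty\le1\}$ is then a polytope. The {\it
pattern} of $r\in K$ is the vector $\omega\in\{-1,0,1\}^p$ such that
$\omega_j=X_j'r$ if $|X_j'r|=1$, and $\omega_j=0$ otherwise. For each pattern
that occurs, let $\Phi_\omega$ be the set of points of $K$ with this pattern,
and put
$$E_\omega={\rm span}\{X_j:\omega_j\neq0\},\qquad d_\omega=\dim E_\omega .$$
Let $P_\omega$ be the orthogonal projector on $E_\omega$. It takes a constant
value $a_\omega$ on $\Phi_\omega$. Below, $dw$ and $dr$ are the Lebesgue
measures on $E_\omega$ and on $sa_\omega+E_\omega^\perp$, a unit mass in
dimension $0$. A cone is a set stable under positive dilations; it need not be
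convex.

\begin{lm}\label{structure}
Fix a semi-norm. For each pattern $\omega$ there are a Borel cone
$A_\omega\subset E_\omega$ and a positively homogeneous Borel map
$\psi_\omega:A_\omega\to\R^n$, with $P_\omega\psi_\omega(w)=w$, such that for
all $0<s<\infty$, $r\in s\Phi_\omega$ and $z\in\R^n$,
\begin{equation}\label{local}
\hat\mu_s(r+z)=z\iff z\in\psi_\omega(A_\omega).
\end{equation}
Moreover, for any Borel function $f\ge0$ and any $a,b>0$,
\begin{align}
\int_{\R^n} f(R_s(y),\hat\mu_s(y))\,dy
&=\sum_\omega\int_{A_\omega}\int_{s\Phi_\omega}f(r,\psi_\omega(w))\,dr\,dw,
\label{product}\\
\int_{\R^n} f(R_{as}(y),\hat\mu_{as}(y))\,dy
&=\int_{\R^n} a^{n-D_s(y)}\,b^{D_s(y)}f(aR_s(y),b\hat\mu_s(y))\,dy .
\label{dilation}
\end{align}
\end{lm}

Thus, once the pattern is known, the residual and the fit vary freely of each
other, and the fit has $D$ free coordinates. In particular $\hat\mu=0$ when
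$D=0$. Formula \eqref{dilation} is a version of the local Steiner formula for
non-Euclidean distances \cite{KW,HL}. We give a direct proof, which needs no
strict convexity or general position. Let us look at some cases.
\begin{enumerate}
\item For the LASSO, $\psi_\omega$ is the identity, and $D$ is the rank of the
equicorrelation set used in \cite{TT}.
\item For the Dantzig Selector, $D=\|\hat\beta\|_0$ almost surely on the event
where the solution is unique. Indeed, let $S$ be its support. Then
$P_\omega Y-sa_\omega$ lies in the span of $\{P_\omega X_j:j\in S\}$, a null
event if $|S|<d_\omega$. If $|S|>d_\omega$, some $v\ne0$ supported on $S$
satisfies $P_\omega Xv=0$, and $\hat\beta\pm tv$ are solutions for small $t$.
\item For a general norm, $\psi_\omega$ can be built from an arbitrary
continuous curve, for instance a nowhere differentiable one. See Step 3 in the
proof of Theorem \ref{lower}.
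\end{enumerate}

\section{Degrees of freedom and oracle inequalities}\label{results}

\subsection{Exact distributions}

\begin{thm}\label{exact}
Consider any semi-norm and any $0<s<\infty$.
\begin{enumerate}
\item On $\{D\ge1\}$ we have $\rho=\|\hat\mu\|_2>0$ almost surely. Put
$U=\hat\mu/\rho$ and $\theta=U'(\mu-R)$. Given $(R,U)$, the density of $\rho$ is
proportional to
\begin{equation}\label{density}
t^{D-1}\exp\Big(-\frac{(t-\theta)^2}{2\sigma^2}\Big),\qquad t>0 .
\end{equation}
\item For every $t<1$,
\begin{equation}\label{expo}
\E\left[(1-t)^{D}\exp\Big(\frac{t\,\xi'(\hat\mu-\mu)}{\sigma^2}
-\frac{t^2L}{2\sigma^2}\Big)\right]=1 .
\end{equation}
\item We have $\E(\xi'\hat\mu)=\sigma^2\E D$ and
$\E\big[(\xi'(\hat\mu-\mu)-\sigma^2D)^2\big]=\sigma^2\E L+\sigma^4\E D$.
\end{enumerate}
\end{thm}

The third point answers Goal 1. It also extends the second order formula of
\cite{BZ} to fits that may have no gradient. Identity \eqref{expo} has the form
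of Ramer's change of variables formula \cite{Ramer}, with $(1-t)^D$ in place of
the Jacobian determinant. The idea of reading a Steiner formula as a Laplace
transform, in order to get concentration, appears in \cite{Lotz}.

\begin{rmq}
The first point yields an exact confidence interval for the excess loss of
$\hat\mu$ over the null estimator, which is
$L-\|\mu\|_2^2=\rho^2-2\hat\mu'R-2\rho\theta$. Let $\Psi_D(\cdot,\theta)$ be the
distribution function of \eqref{density}. These laws form an exponential family,
so $\Psi_D(\rho,\cdot)$ decreases continuously from $1$ to $0$. Define
$\theta_\pm$ by $\Psi_D(\rho,\theta_-)=1-\varepsilon/2$ and
$\Psi_D(\rho,\theta_+)=\varepsilon/2$. Given $D\ge1$, with probability exactly
$1-\varepsilon$,
$$\rho^2-2\hat\mu'R-2\rho\theta_+\le L-\|\mu\|_2^2\le
\rho^2-2\hat\mu'R-2\rho\theta_- .$$
Once $\hat\mu$ is computed, this interval does not use the semi-norm.
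\end{rmq}

\subsection{Oracle inequalities}

\begin{definit}
The criterion of a projection is $\Cp=\|R\|_2^2+2\sigma^2D$. Given $M$
deterministic pairs, each made of a semi-norm and a radius in $[0,\infty]$, we
index their losses, active ranks and criteria by $m\in\{1,\dots,M\}$, and we
take $\hat m\in\argmin_m\Cp_m$.
\end{definit}

By Theorem \ref{exact}, $\E\,\Cp=\E L+n\sigma^2$, and the fluctuations of
$\Cp-\|\xi\|_2^2-L$ depend on both $L$ and $D$. The next lemma removes $D$: no
distance can activate many independent constraints and remain accurate.

\begin{lm}\label{rank}
For any semi-norm, any $s\in[0,\infty]$ and any $x>0$, with probability at least
$1-2e^{-x}$,
$$L/2+\sigma^2D\le10\log(8p)\,L+4\sigma^2x .$$
\end{lm}

Its proof combines \eqref{expo} with the fact that the fit is determined by the
active constraints. The use of this fact is borrowed from sample compression
\cite{LW}.

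\begin{thm}\label{oracle}
Let $\varepsilon\in(0,1)$ and $\eta\in(0,1]$. With probability at least
$1-\varepsilon$,
\begin{equation}\label{oi}
L_{\hat m}\le(1+\eta)\min_mL_m
+\frac{369\,\sigma^2}{\eta}\log(8p)\log\frac{4M}{\varepsilon}.
\end{equation}
Moreover,
\begin{equation}\label{oiE}
\sqrt{\E L_{\hat m}}\le\sqrt{\E\min_mL_m}+20\,\sigma\sqrt{\log(8p)\log(11M)} .
\end{equation}
Finally, let $\delta\in(0,1/2]$ and let $\tilde m$ minimize
$\Cp_m+2\delta\sigma^2D_m$. With probability at least $1-\varepsilon$,
\begin{equation}\label{oiD}
(1-\delta)L_{\tilde m}\le\min_m\big\{(1+\delta)L_m+4\delta\sigma^2D_m\big\}
+\frac{4\sigma^2}{\delta}\log\frac{2M}{\varepsilon}.
\end{equation}
\end{thm}

The sample is not split, and the benchmark is the best realized loss. The
semi-norms need not be comparable in any way. Inequality \eqref{oiD} follows the
usual device of inflating Mallows' penalty \cite{BM}. It is useful when
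$\beta^*\in\DC(s/2)$: every active column then satisfies
$|X_j'(\hat\mu-\mu)|\ge s/2$, so that $D\le4\|X\|_{\rm op}^2L/s^2$.

We now let the radius vary. Although $s\mapsto\hat\mu_s$ can be very irregular,
\eqref{dilation} shows that the {\it law} of $\hat\mu_s$ moves slowly with $s$.
One grid therefore serves for all semi-norms. Let $\lambda$ be the smallest
nonzero singular value of $X$, put $s_-=\sigma\lambda/\sqrt p$ and
$s_+=4\sigma\sqrt n$, and define
$$\mathcal{S}=\{0,\infty\}\cup
\big(\{s_-(1+n^{-2})^i:i=0,1,\dots\}\cap[s_-,s_+]\big).$$
Note that $|\mathcal{S}|\le3+2n^2\log(4\sqrt{np}/\lambda)$.

\begin{thm}\label{radius}
Consider $J$ semi-norms, and let $L_{j,s}$ be the loss of the $j$-th one at
radius $s$. If $\hat m$ minimizes the criterion over
$\{1,\dots,J\}\times\mathcal{S}$, then
$$\sqrt{\E L_{\hat m}}\le\min_{j\le J}\,\inf_{s>0}\sqrt{\E L_{j,s}}
+22\,\sigma\sqrt{\log(8p)\log(11J|\mathcal{S}|)} .$$
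\end{thm}

Our last result shows that the product of logarithms in \eqref{oi} and the grid
in Theorem \ref{radius} are both needed.

\begin{thm}\label{lower}
\begin{enumerate}
\item For every large enough $M$, there are arbitrarily large $n=p$, a design
$X$, a parameter with $\|\beta^*\|_0=1$, one radius $s$ and $M$ norms such that,
with probability at least $1/2$,
$$\min_mL_m\le24\,\sigma^2\log p\qquad\text{and}\qquad
L_{\hat m}\ge4\,\sigma^2\log(p)\log(M).$$
\item Let $n\ge3$, $X=I_n$, $\beta^*=0$ and $\varepsilon\in(0,1)$. There is a
norm for which $\inf_{s>0}\Cp_s<5\sigma^2$ with probability at least
$1-\varepsilon$. Every $s$ with $\Cp_s\le5\sigma^2$ satisfies
$\sqrt{L_s}\ge\|\xi\|_2-\sqrt5\,\sigma$, although $\inf_{s>0}\E L_s=0$.
\end{enumerate}
\end{thm}

In the second example, minimization over all radii gives a loss of about
$n\sigma^2$ or more, while Theorem \ref{radius} gives a risk
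$O(\sigma^2\log^2n)$. The first example concerns the criterion $\Cp$ only. We do
not know whether another rule satisfies \eqref{oi} for all designs without the
factor $\log(8p)$.

\subsection{Application to an inverse problem with unknown smoothness}

In the inverse problem of \cite{AH}, $X$ is symmetric and $\beta^*=X^\alpha g$
with $g$ sparse. We take $X$ positive definite. The Generalized Dantzig Selector
and the Generalized LASSO correspond to the norms $\|X^{-\alpha}\beta\|_1$ and
$(\beta'X^{2-\alpha}\beta)^{1/2}$, so both require $\alpha$. Suppose that we
only know a finite set $\mathcal{A}\subset[0,\infty)$ containing $\alpha$.

Let $S$ be the support of $g$. Assumption $A(c)$ of \cite{AH} asks that
$\|v_S\|_2^2\le c\,v'X^{2+\alpha}v$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$. Under
this assumption, for $s=2\sigma\sqrt{2\log(p/\varepsilon)}$, Theorem 1 of
\cite{AH} states that with probability at least $1-\varepsilon$ the Generalized
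Dantzig Selector satisfies
$$(\hat\beta-\beta^*)'X^{2-\alpha}(\hat\beta-\beta^*)\le
72\,\sigma^2c\|g\|_0\log(p/\varepsilon).$$
Let us keep this $s$ and select the exponent in $\mathcal{A}$ with $\Cp$. By
\eqref{oi} with $\eta=1$, with probability at least $1-2\varepsilon$,
$$L_{\hat m}\le144\,\sigma^2c\,\|X\|_{\rm op}^{\alpha}\|g\|_0\log(p/\varepsilon)
+369\,\sigma^2\log(8p)\log(4|\mathcal{A}|/\varepsilon).$$
Up to constants, not knowing $\alpha$ costs no more in this bound than adding
$\log(4|\mathcal{A}|/\varepsilon)$ nonzero coordinates to $g$. No assumption is
made for the wrong exponents.

Without $A(c)$, Theorem \ref{radius} still applies to the $2|\mathcal{A}|$ norms
above. The selected estimator then matches the root risk of the best method,
exponent and deterministic radius up to $O(\sigma\log(2n|\mathcal{A}|))$, as
soon as $\lambda\ge e^{-n}$. This includes severely ill-posed problems.

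\section{Proofs}\label{proofs}

By homogeneity we take $\sigma=1$. We denote by $\phi$ the standard Gaussian
density on $\R^n$, and we put $h=\hat\mu-\mu$. Hence $\xi=R+h$ and
$L=\|h\|_2^2$.

\subsection{Proof of Lemma \ref{structure}}

\noindent{\bf Step 1.} Put $N(z)=\min\{\|\beta\|:X\beta=z\}$. The minimum is
attained, as one sees in the quotient of $\R^p$ by the kernel of $\|\cdot\|$,
and $N$ is a semi-norm on $\R^n$. Write $z\prec\tilde z$ if $(N(z),\|z\|_2)$ is
strictly smaller than $(N(\tilde z),\|\tilde z\|_2)$ in lexicographic order.
Then $\hat\mu_s(y)$ is the smallest element of the compact convex set $y-sK$
for $\prec$. It is the limit, as $k\to\infty$, of the unique minimizer of
$N+\|\cdot\|_2^2/k$ on $y-sK$. This minimizer is continuous in $y$, so
$\hat\mu_s$ is Borel.

\noindent{\bf Step 2.} Define
$$T_\omega=\{v:\omega_jX_j'v\le0\text{ for all }j\},\qquad
C_\omega=\{z:z\prec z-v\text{ for all }v\in T_\omega\setminus\{0\}\}.$$
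We claim that, for $r\in s\Phi_\omega$, we have $\hat\mu_s(r+z)=z$ if and only
if $z\in C_\omega$.

The feasible fits for $y=r+z$ are the points $z-v$ with $r+v\in sK$. Any such
$v$ belongs to $T_\omega$, so the condition is sufficient. Conversely, suppose
that $z\prec z-v$ fails for some nonzero $v\in T_\omega$. For small $t\in(0,1)$
we have $r+tv\in sK$. If $N(z-v)<N(z)$, then $N(z-tv)<N(z)$ by convexity.
Otherwise $N(z-v)=N(z)$ and $\|z-v\|_2\le\|z\|_2$, which give $N(z-tv)\le N(z)$
and $\|z-tv\|_2<\|z\|_2$. In both cases $z-tv\prec z$, so $z$ is not the fit.

The set $C_\omega$ is a cone that does not depend on $s$. It is Borel, by the
claim applied with one fixed $r$. Since $E_\omega^\perp\subset T_\omega$, two
distinct points of $C_\omega$ with the same image under $P_\omega$ would each
strictly precede the other. So $P_\omega$ is injective on $C_\omega$. By the
Lusin--Souslin theorem, the image $A_\omega=P_\omega C_\omega$ and the inverse
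map $\psi_\omega:A_\omega\to C_\omega$ are Borel. This map is positively
homogeneous because $C_\omega$ is a cone. We have proved \eqref{local}.

\noindent{\bf Step 3.} By \eqref{local}, the sets $s\Phi_\omega+C_\omega$ form a
partition of $\R^n$. The section of $s\Phi_\omega+C_\omega$ by the affine space
$\{y:P_\omega y=sa_\omega+w\}$ is empty if $w\notin A_\omega$. If
$w\in A_\omega$, it is the translate $s\Phi_\omega+\psi_\omega(w)$, on which the
fit equals $\psi_\omega(w)$. Fubini's theorem on $E_\omega\oplus E_\omega^\perp$
gives \eqref{product}.

To obtain \eqref{dilation}, write \eqref{product} at radius $as$ and replace
$(r,w)$ by $(ar,bw)$. The Jacobian is $a^{n-d_\omega}b^{d_\omega}$. We conclude
with \eqref{product} at radius $s$, as $D_s$ is a function of $R_s$. \qed

\subsection{Proof of Theorem \ref{exact}}

Fix a pattern with $d=d_\omega\ge1$, and let $\nu$ be the image of the Lebesgue
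measure on $A_\omega$ under $\psi_\omega$. Since
$\|\psi_\omega(w)\|_2\ge\|w\|_2$, the measure $\nu$ is finite on the unit ball
and $\nu(\{0\})=0$. By homogeneity, $\nu(bB)=b^d\nu(B)$ for $b>0$ and any Borel
set $B$. Hence, in polar coordinates $z=tu$,
$$\nu=t^{d-1}dt\otimes\nu_0(du),\qquad\text{where }
\nu_0(B)=d\cdot\nu(\{tu:0<t\le1,\ u\in B\}).$$
By \eqref{product}, the law of $(R,U,\rho)$ restricted to
$\{R\in s\Phi_\omega\}$ is
$$\phi(r+tu-\mu)\,t^{d-1}\,dr\,\nu_0(du)\,dt .$$
As a function of $t$, $\phi(r+tu-\mu)$ is proportional to
$\exp(-(t-u'(\mu-r))^2/2)$. This proves the first point.

Now apply \eqref{dilation} with $a=1$, $b=1-t$ and $f(r,z)=\phi(r+z-b\mu)$. The
left-hand side is $\int\phi(y-b\mu)dy=1$. Since $R+bh=\xi-th$, the right-hand
side is
$$\E\Big[(1-t)^D\,\frac{\phi(\xi-th)}{\phi(\xi)}\Big].$$
This is \eqref{expo}.

Finally, $R$ stays in the bounded set $sK$, so $\|h\|_2-\|\xi\|_2$ is bounded.
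By dominated convergence we may differentiate \eqref{expo} twice at $t=0$. We
get $\E(\xi'h-D)=0$ and $\E[(\xi'h-D)^2-D-L]=0$. The third point follows, since
$\E(\xi'\mu)=0$. \qed

\medskip
Identity \eqref{expo} also holds for $s=0$, where $h=\xi$ and $D=n$, and for
$s=\infty$, where $h=-\mu$ and $D=0$. In both cases it is an elementary Gaussian
integral.

\subsection{Proof of Lemma \ref{rank}}

Put $\Lambda=\log(8p)\ge2$. There is nothing to prove when $D=0$, and in
particular when $s=\infty$.

\noindent{\bf Step 1.} We show that, with probability at least $1-e^{-x}$,
\begin{equation}\label{compress}
D=0\qquad\text{or}\qquad \xi'h\le2\sqrt{L(D\Lambda+x)} .
\end{equation}
Let $0<s<\infty$. Extend $\psi_\omega$ by $0$ outside $A_\omega$, and put
$h_\omega=\psi_\omega(P_\omega Y-sa_\omega)-\mu$. By \eqref{local},
$h=h_\omega$ on $\{R\in s\Phi_\omega\}$. Let $v_\omega=(I_n-P_\omega)h_\omega$
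and $Z_\omega=\xi'v_\omega/\|v_\omega\|_2$, with $Z_\omega=0$ if $v_\omega=0$.
The Cauchy--Schwarz inequality gives
$$(\xi'h_\omega)^2\le\|h_\omega\|_2^2\,Q_\omega,\qquad
Q_\omega=\|P_\omega\xi\|_2^2+Z_\omega^2 .$$
The vector $h_\omega$ is a function of $P_\omega\xi$. So, given $P_\omega\xi$,
the variable $Z_\omega$ is either standard Gaussian or zero. Therefore
$\E\exp(Q_\omega/4)\le2^{(d_\omega+1)/2}$.

There are at most $(2p)^d$ patterns with $d_\omega=d$. Indeed, $d$ independent
active columns and their signs determine $E_\omega$ and $a_\omega$. These in
turn determine $\omega$, because $\omega_j=\pm1$ if and only if
$X_j\in E_\omega$ and $X_j'a_\omega=\pm1$. By Markov's inequality, the
probability that $Q_\omega>4(d_\omega\Lambda+x)$ for some $\omega$ with
$d_\omega\ge1$ is at most
$$\sum_{d\ge1}(2p)^d\,2^{(d+1)/2}(8p)^{-d}e^{-x}
=\frac{2}{4-\sqrt2}\,e^{-x}\le e^{-x}.$$
This proves \eqref{compress}. For $s=0$ the same bound applies to the single
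variable $Q=\|\xi\|_2^2$, with $d=n$.

\noindent{\bf Step 2.} By \eqref{expo} with $t=-1$ and Markov's inequality, we
have $D\log2\le\xi'h+L/2+x$ with probability at least $1-e^{-x}$. Suppose that
this holds together with \eqref{compress}, and that $D\ge1$. Since
$$2\sqrt{L(D\Lambda+x)}\le3\Lambda L+\frac D3+\frac{x}{3\Lambda},$$
we obtain $(\log2-1/3)D\le(13/4)\Lambda L+7x/6$. As $\log2-1/3>0.359$, it
follows that $D\le9.1\Lambda L+4x$. It remains to add $L/2\le\Lambda L/4$. \qed

\subsection{Proof of Theorem \ref{oracle}}

Consider one candidate and put $W=\xi'h-D$. From $R=\xi-h$ we get
\begin{equation}\label{decomp}
\Cp-\|\xi\|_2^2=L-2W .
\end{equation}
We have $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$. So \eqref{expo} gives
$\E\exp(tW-t^2(L/2+D))\le1$ for these values of $t$. Consequently, for fixed
$t\in(0,1/2]$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{dev}
|W|\le t(L/2+D)+x/t .
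\end{equation}

\noindent{\bf Proof of \eqref{oi}.} Take $\delta=\eta/(2+\eta)$,
$t=\delta/(20\Lambda)$ and $x=\log(4M/\varepsilon)$. By \eqref{dev}, Lemma
\ref{rank} and a union bound, with probability at least $1-\varepsilon$ every
candidate satisfies
$$2|W_m|\le\delta L_m+8tx+\frac{40\Lambda x}{\delta}
\le\delta L_m+\frac{41\Lambda x}{\delta}.$$
Since $\Cp_{\hat m}\le\Cp_m$ for all $m$, \eqref{decomp} yields
$$(1-\delta)L_{\hat m}\le(1+\delta)\min_mL_m+82\Lambda x/\delta .$$
We conclude because $(1+\delta)/(1-\delta)=1+\eta$ and
$82/(\delta(1-\delta))=41(2+\eta)^2/\eta\le369/\eta$.

\noindent{\bf Proof of \eqref{oiE}.} Put $A=\E\min_mL_m$ and
$B=369\Lambda\log(4eM)$. Integrating \eqref{oi} gives
$\E L_{\hat m}\le(1+\eta)A+B/\eta$. Choose $\eta=\sqrt{B/A}$ if $A\ge B$, and
$\eta=1$ otherwise. In both cases $\E L_{\hat m}\le(\sqrt A+\sqrt B)^2$.

\noindent{\bf Proof of \eqref{oiD}.} Use \eqref{dev} with $t=\delta$ and
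$x=\log(2M/\varepsilon)$. With probability at least $1-\varepsilon$, for all
$m$,
$$(1-\delta)L_m-\frac{2x}{\delta}\le\Cp_m+2\delta D_m-\|\xi\|_2^2
\le(1+\delta)L_m+4\delta D_m+\frac{2x}{\delta}.$$
The result follows from the definition of $\tilde m$. \qed

\subsection{Proof of Theorem \ref{radius}}

Let $L_*$ be the smallest loss among the $J|\mathcal{S}|$ candidates. Fix one of
the semi-norms and $s>0$. By \eqref{oiE}, and since
$3\le2\sqrt{\log(8)\log(11)}$, it is enough to prove that
\begin{equation}\label{target}
\sqrt{\E L_*}\le\sqrt{\E L_s}+3 .
\end{equation}
Here $n$ is only used as an upper bound on the dimension, so the reduction to
full rank is harmless.

As $0\in\mathcal{S}$, we have $L_*\le\|\xi\|_2^2$. Let
$\Omega=\{\|\xi\|_2^2\le4n\}$. For $u>4n$ we have $u\le4(u-n)^2/(9n)$, and a
$\chi^2_n$ variable has variance $2n$. Therefore
$\E[L_*\I(\Omega^c)]\le8/9$.

\noindent{\bf Case $s<s_-$.} We have
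$\|R_s\|_2\le\|X'R_s\|_2/\lambda\le s\sqrt p/\lambda\le1$. Hence
$\sqrt{L_*}\le\|\xi\|_2\le\sqrt{L_s}+1$, which implies \eqref{target}.

\noindent{\bf Case $s>s_+$.} If $D_s=0$, then $\hat\mu_s=0$ is the fit of the
candidate with radius $\infty$. Otherwise $\|R_s\|_2\ge s$, and on $\Omega$ we
get $\sqrt{L_s}\ge s-\|\xi\|_2\ge\|\xi\|_2$. So $L_*\le L_s$ on $\Omega$, and
\eqref{target} holds.

\noindent{\bf Case $s_-\le s\le s_+$.} Write $s=(1+\kappa)\bar s$ with
$\bar s\in\mathcal{S}$ and $0\le\kappa\le n^{-2}$. Let $R$, $h$ and $D$ refer to
the radius $\bar s$. We apply \eqref{dilation} at this radius with $a=1+\kappa$,
$b=1$ and $f(r,z)=\I(\|z-\mu\|_2^2\le u)\,\phi(r+z-\mu)$. This gives
$$\Pb(L_s\le u)=\E\Big[\I(L_{\bar s}\le u)\,(1+\kappa)^{n-D}\,
\frac{\phi(\xi+\kappa R)}{\phi(\xi)}\Big].$$
The logarithm of the last ratio is at most
$-\kappa\xi'R=\kappa(\xi'h-\|\xi\|_2^2)\le\kappa L_{\bar s}/4$. For $u\le4n$ we
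deduce that $\Pb(L_s\le u)\le e^{2/n}\,\Pb(L_{\bar s}\le u)$, and then
$$\Pb(L_{\bar s}>u)\le\Pb(L_s>u)+2/n .$$
Integration over $[0,4n]$ gives $\E\min(L_{\bar s},4n)\le\E L_s+8$. On $\Omega$
we have $L_*\le\min(L_{\bar s},4n)$. So $\E L_*\le\E L_s+9$, which implies
\eqref{target}. \qed

\subsection{Proof of Theorem \ref{lower}}

\noindent{\bf Proof of the first point.} We build $M-1$ norms that each
soft-threshold their own block of pure noise, and one norm that does not.

\noindent{\bf Step 1.} Fix $M$, put $k=\log M$, and let $\tau\to\infty$. With
$Z$ standard Gaussian, set
$$q=\Pb(Z>\tau),\qquad B=\lceil k\tau^4/q\rceil,\qquad s=(\sqrt2+1)\tau ,$$
so that $\sqrt2s-s=\tau$. Label the canonical basis of $\R^n$ as $e_0$, then
$e_l$ for $1\le l\le M$, then $e_{l,j}$ for $1\le l\le M-1$ and $1\le j\le B$.
Sums over $j$ are empty for $l=M$. The columns of $X$ are
$$e_0,\qquad e_l,\qquad (e_l+e_{l,j})/\sqrt2 .$$
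Thus $X$ is invertible, $n=p=1+M+(M-1)B$, and $\tau^2\sim2\log p$. Take
$\mu=4se_0$. The $m$-th norm is $N_m(X\beta)$, where
$$N_m(z)=|z_0|+|z_0+z_m|+\sum_{1\le l\le M,\ l\ne m}|z_l|
+\frac1{2B}\sum_{l,j}|z_{l,j}| .$$

We work on the event where $|\xi_l|\le\tau$ for $0\le l\le M$ and
$|\xi_{l,j}|\le2\tau$ for all $l,j$. Its probability tends to $1$. The
constraints on $r=Y-z$ are $|r_l|\le s$ for $0\le l\le M$, and
$|r_l+r_{l,j}|\le\sqrt2s$. They force $z_0>0$ and $z_0+z_m>0$. So the first two
terms of $N_m$ add up to $2z_0+z_m$, and the program splits into independent
parts.

For the coordinate $0$, the optimum is $r_0=s$. In a block $l\ne m$, the zero
vector is feasible with no active constraint, because $3\tau<\sqrt2s$, and it is
the unique optimum. In block $m$, for a given $r_m$, the smallest possible
$|z_{m,j}|$ is the distance from $\xi_{m,j}+r_m$ to $[-\sqrt2s,\sqrt2s]$. This
distance is $1$-Lipschitz in $r_m$ and has weight $1/(2B)$, while
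$z_m=\xi_m-r_m$. The cost of the block is therefore strictly decreasing in
$r_m$. Hence $r_m=s$ and $z_{m,j}=(\xi_{m,j}-\tau)_+$.

It follows that $D_m=2+\sum_j\I(\xi_{m,j}\ge\tau)$ and
\begin{align*}
L_m&=(\xi_0-s)^2+(\xi_m-s)^2+\sum_j(\xi_{m,j}-\tau)_+^2,\\
\Cp_m-\Cp_M&=\xi_M^2-\xi_m^2+\sum_jV(\xi_{m,j}),
\end{align*}
where $V(u)=(2+\tau^2-u^2)\,\I(u\ge\tau)$.

\noindent{\bf Step 2.} Given $Z>\tau$, the variable $\zeta=\tau(Z-\tau)$ has a
density proportional to $\exp(-u-u^2/(2\tau^2))$ on $(0,\infty)$. It converges,
with all its moments, to a standard exponential variable. On this event
$V(Z)=2-2\zeta-\zeta^2/\tau^2$. Using also $\E[Z(Z-\tau)_+]=q$, we obtain
$$\E V(Z)=\E(Z-\tau)_+^2\sim\frac{2q}{\tau^2},\qquad \E V(Z)^2\sim4q,$$
together with $\E|V(Z)|^3=O(q)$ and $\E(Z-\tau)_+^4=O(q/\tau^4)$.

Recall that $Bq\sim k\tau^4$. By Lyapunov's central limit theorem, the variables
$(\Cp_m-\Cp_M)/\tau^2$, $m<M$, converge jointly to independent
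$\mathcal{N}(2k,4k)$ variables. Therefore
$$\Pb(\hat m=M)\longrightarrow\big(1-\Pb(Z>\sqrt{\log M})\big)^{M-1}.$$
This limit is less than $1/4$ for large $M$, since
$M\,\Pb(Z>\sqrt{\log M})\to\infty$. By Chebyshev's inequality we also have, in
probability,
$$\frac{L_M}{\log p}\to4(\sqrt2+1)^2<24,\qquad
\frac{L_m}{\log p}\to4(\sqrt2+1)^2+4\log M\quad\text{for }m<M.$$
This proves the first point.

\medskip
\noindent{\bf Proof of the second point.}

\noindent{\bf Step 3.} Let $\gamma:\R\to\R^{n-2}$ be a continuous curve with
$\gamma(\vartheta+\pi)=-\gamma(\vartheta)$, whose image spans $\R^{n-2}$. For an
odd integer $k\ge3$, consider the convex hull of
$$\{(\cos\vartheta,\sin\vartheta,\gamma(k\vartheta)):\vartheta\in\R\}.$$
It is compact and symmetric. It spans $\R^n$, as one sees by subtracting the
points with parameters $\vartheta$ and $\vartheta+2\pi/k$. So it is the unit
ball of a norm $N_k$ on $\R^2\times\R^{n-2}$. Every point of the unit circle is
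an extreme point of the disc. Hence, for $w\ne0$ with angle $\vartheta$,
\begin{equation}\label{wild}
N_k(w,v)\ge\|w\|_2,\quad\text{with equality if and only if }
v=\|w\|_2\,\gamma(k\vartheta).
\end{equation}
For $s<\min(|Y_1|,|Y_2|)$, the unique shortest vector of the square
$(Y_1,Y_2)+[-s,s]^2$ is
$$w(s)=(Y_1-s\,{\rm sign}\,Y_1,\ Y_2-s\,{\rm sign}\,Y_2).$$
Let $\vartheta(s)$ be its angle. By \eqref{wild}, the vector
$$z_k(s)=\big(w(s),\ \|w(s)\|_2\,\gamma(k\vartheta(s))\big)$$
is the fit whenever it is feasible. This happens on a nonempty open set of
observations, where the fit is thus no smoother than $\gamma$.

\noindent{\bf Step 4.} Put $\bar Y=(Y_3,\dots,Y_n)$. Choose $s_0\in(0,1/2)$
small, and then $\Gamma$ large, so that with probability at least
$1-\varepsilon/2$,
$$\min(|Y_1|,|Y_2|)>s_0,\qquad|Y_1|\ne|Y_2|,\qquad
\|\bar Y\|_2\le\Gamma\|w(s_0)\|_2 .$$
On $[0,\pi]$, take for $\gamma$ a Peano curve that starts and ends at $0$ and
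fills the ball of radius $\Gamma$. Extend it by
$\gamma(\vartheta+\pi)=-\gamma(\vartheta)$.

On the above event, $\vartheta(s)$ is continuous and strictly monotone near
$s_0$. So, for large odd $k$, there are radii $s_k\to s_0$ such that
$\gamma(k\vartheta(s_k))=\bar Y/\|w(s_0)\|_2$. The last $n-2$ coordinates of
$z_k(s_k)$ then tend to $\bar Y$. For large $k$, this vector is feasible at
radius $s_k$ and only the first two constraints are active. It is therefore the
fit, $D=2$, and
$$\Cp_{s_k}\longrightarrow2s_0^2+4<5 .$$
By Fatou's lemma, some deterministic $k$ gives $\inf_s\Cp_s<5$ with probability
at least $1-\varepsilon$.

If $\Cp_s\le5$, then $\|R_s\|_2\le\sqrt5$, so
$\sqrt{L_s}\ge\|\xi\|_2-\sqrt5$. Finally, the fit is zero when
$\|\xi\|_\infty\le s$. Hence
$L_s\le(\|\xi\|_2+s\sqrt n)^2\,\I(\|\xi\|_\infty>s)$, and $\E L_s\to0$ as
$s\to\infty$. \qed

\begin{thebibliography}{LMN{$^{+}$}20}

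\bibitem[AH08]{AH}
P.~Alquier and M.~Hebiri.
\newblock Generalization of $\ell_1$ constraints for high dimensional regression
problems.
\newblock arXiv:0811.0072, 2008.

\bibitem[Alq08]{Alq}
P.~Alquier.
\newblock Lasso, iterative feature selection and the correlation selector:
Oracle inequalities and numerical performances.
\newblock {\em Electron. J. Stat.}, 2:1129--1152, 2008.

\bibitem[BM01]{BM}
L.~Birg\'e and P.~Massart.
\newblock Gaussian model selection.
\newblock {\em J. Eur. Math. Soc.}, 3, 2001.

\bibitem[BZ21]{BZ}
P.~C. Bellec and C.-H. Zhang.
\newblock Second order Stein: SURE for SURE and other applications in
high-dimensional inference.
\newblock {\em Ann. Statist.}, 49, 2021. arXiv:1811.04121.

\bibitem[CAD21]{CAD}
M.~Cauchois, A.~Ali, and J.~Duchi.
\newblock A comment and erratum on ``Excess optimism: How biased is the apparent
error of an estimator tuned by SURE?''.
\newblock arXiv:2112.14353, 2021.

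\bibitem[CLS20]{CLS}
X.~Chen, Q.~Lin, and B.~Sen.
\newblock On degrees of freedom of projection estimators with applications to
multivariate nonparametric regression.
\newblock {\em J. Amer. Statist. Assoc.}, 115, 2020. arXiv:1509.01877.

\bibitem[CT07]{CT}
E.~Cand\`es and T.~Tao.
\newblock The Dantzig selector: statistical estimation when $p$ is much larger
than $n$.
\newblock {\em Ann. Statist.}, 35, 2007.

\bibitem[HL00]{HL}
D.~Hug and G.~Last.
\newblock On support measures in Minkowski spaces and contact distributions in
stochastic geometry.
\newblock {\em Ann. Probab.}, 28, 2000.

\bibitem[KW99]{KW}
M.~Kiderlen and W.~Weil.
\newblock Measure-valued valuations and mixed curvature measures of convex
bodies.
\newblock {\em Geom. Dedicata}, 76, 1999.

\bibitem[LMN{$^{+}$}20]{Lotz}
M.~Lotz, M.~B. McCoy, I.~Nourdin, G.~Peccati, and J.~A. Tropp.
\newblock Concentration of the intrinsic volumes of a convex body.
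\newblock In {\em Geometric Aspects of Functional Analysis}. Springer, 2020.

\bibitem[LSST16]{Lee}
J.~D. Lee, D.~L. Sun, Y.~Sun, and J.~E. Taylor.
\newblock Exact post-selection inference, with application to the lasso.
\newblock {\em Ann. Statist.}, 44, 2016.

\bibitem[LW86]{LW}
N.~Littlestone and M.~Warmuth.
\newblock Relating data compression and learnability.
\newblock Technical report, University of California, Santa Cruz, 1986.

\bibitem[Mal73]{Mallows}
C.~L. Mallows.
\newblock Some comments on $C_p$.
\newblock {\em Technometrics}, 15, 1973.

\bibitem[OPT00]{OPT}
M.~Osborne, B.~Presnell, and B.~Turlach.
\newblock On the LASSO and its dual.
\newblock {\em J. Comput. Graph. Statist.}, 9(2):319--337, 2000.

\bibitem[Ram74]{Ramer}
R.~Ramer.
\newblock On nonlinear transformations of Gaussian measures.
\newblock {\em J. Funct. Anal.}, 15, 1974.

\bibitem[Ste81]{Stein}
C.~Stein.
\newblock Estimation of the mean of a multivariate normal distribution.
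\newblock {\em Ann. Statist.}, 9, 1981.

\bibitem[Tib96]{Tib}
R.~Tibshirani.
\newblock Regression shrinkage and selection via the lasso.
\newblock {\em J. Roy. Statist. Soc. Ser. B}, 58(1):267--288, 1996.

\bibitem[TT12]{TT}
R.~J. Tibshirani and J.~Taylor.
\newblock Degrees of freedom in lasso problems.
\newblock {\em Ann. Statist.}, 40, 2012. arXiv:1111.0653.

\bibitem[VDF{$^{+}$}17]{Vaiter}
S.~Vaiter, C.-A. Deledalle, J.~Fadili, G.~Peyr\'e, and C.~Dossal.
\newblock The degrees of freedom of partly smooth regularizers.
\newblock {\em Ann. Inst. Statist. Math.}, 69, 2017. arXiv:1404.5557.

\bibitem[Zho14]{Zhou}
Q.~Zhou.
\newblock Monte Carlo simulation for lasso-type problems by estimator
augmentation.
\newblock {\em J. Amer. Statist. Assoc.}, 109, 2014.

\bibitem[ZHT07]{ZHT}
H.~Zou, T.~Hastie, and R.~Tibshirani.
\newblock On the ``degrees of freedom'' of the lasso.
\newblock {\em Ann. Statist.}, 35, 2007.

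\end{thebibliography}

\end{document}
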